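# EXCEPTIONAL POINTS FOR THE ALMOST SURE AND COMPLETE CONSISTENCY OF THE WAVELET REGRESSION ESTIMATOR WITH NEGATIVELY ORTHANT DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the size of the random set of points at which the stochastic error of the wavelet regression estimator fails to tend to zero. The design is quasi-uniform, the resolution is of order $n^\alpha$ with $0<\alpha<1$, and the errors are centered, identically distributed and negatively orthant dependent. Suppose that observations are added one at a time. For every error law, every analytic set $F$ and every Hausdorff gauge, we give a necessary and sufficient condition for the exceptional points in $F$ to form a null set. The condition involves the errors only through their marginal law. For $\alpha=1/3$, a continuous regression function and errors of moment index $\tau\in[1,3/2]$, the estimator is inconsistent on a set of Hausdorff dimension $3-2\tau$. A parallel condition for triangular arrays, which corresponds to complete consistency, is sufficient for rowwise negatively orthant dependent errors and necessary for independent ones. The main tool is an exact Borel–Cantelli lemma for Hausdorff measures, for dyadic intervals selected by pairwise nonpositively correlated events.

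2020 *Mathematics Subject Classification.* 62G08, 60F15, 28A78.

*Key words and phrases.* Negatively orthant dependent errors, wavelet estimator, exceptional set, Hausdorff measure, limsup random fractal.

## 1. Introduction

Consider the fixed design regression model

$$Y_{ni}=g(x_{ni})+\vartheta_{ni},\qquad 1\le i\le n, \tag{1.1}$$

where $g$ is an unknown function on $[0,1]$ and the errors $\vartheta_{ni}$ are centered. We call the sampling *sequential* if $x_{ni}=x_i$ and $\vartheta_{ni}=\vartheta_i$, so that each step keeps the old observations and adds one more.

Let $\Gamma_{ni}$ be the interval of points of $[0,1]$ whose nearest design point is $x_{ni}$. Given a scaling function $\phi$ and a level $m=m_n$, the wavelet estimator of Antoniadis et al. [1] is

$$\widehat g_n(x)=\sum_{i=1}^n w_{ni}(x)Y_{ni},\qquad w_{ni}(x)=\int_{\Gamma_{ni}}E_m(x,u)\,du, \tag{1.2}$$

where $E_m(x,u)=2^m\sum_{k\in\mathbb Z}\phi(2^mx-k)\phi(2^mu-k)$. The errors may be dependent in the following sense; see Joag-Dev and Proschan [13].

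**Definition 1.1.** Random variables $\xi_1,\dots,\xi_n$ are *negatively orthant dependent* (NOD) if, for all real $t_1,\dots,t_n$,

$$\mathrm P\Big(\bigcap_i\{\xi_i>t_i\}\Big)\le\prod_i\mathrm P(\xi_i>t_i),\qquad \mathrm P\Big(\bigcap_i\{\xi_i\le t_i\}\Big)\le\prod_i\mathrm P(\xi_i\le t_i).$$

Consistency in (1.1) under negative dependence has a large literature. We mention Wang and Si [18] for weighted estimators, Ding et al. [6] and He and Chen [10] for (1.2) under extended forms of NOD, and Yu et al. [19] for wavelet thresholding. Our starting point is Ding [5], who treats NOD errors with $2^m=O(n^{1/3})$. At each fixed continuity point of $g$, that paper obtains almost sure consistency from moments of order $t>3/2$, and complete consistency from a third moment.

In a pointwise statement the null event depends on the point. Such a statement does not say where the curves computed from one realization of the data converge. We therefore study the random set of points at which they do not. Its size explains the exponents $3/2$ and $3$. For $2^m\asymp n^{1/3}$, continuous $g$, a quasi-uniform design and errors distributed as $X$, our results give the following picture on $(0,1)$, where $\tau=\sup\{t:\mathrm E|X|^t<\infty\}$.

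| | Sequential sampling, any NOD errors | Array of independent errors |
|---|---|---|
| a.s. convergence at a fixed point, if and only if | $\mathrm E\lvert X\rvert<\infty$ | $\mathrm E\lvert X\rvert^{5/2}<\infty$ |
| a.s. no exceptional point, if and only if | $\mathrm E\lvert X\rvert^{3/2}<\infty$ | $\mathrm E\lvert X\rvert^{3}<\infty$ |
| dimension of the exceptional set in between | $3-2\tau$ | $6-2\tau$ |

The first two rows are of classical strong law type. The main theorems decide whether the exceptional points lying in an arbitrary analytic set form a null set for an arbitrary Hausdorff measure. They leave no critical case open and need no regularity of the set or of the error tails.

Exceptional sets of this kind go back to Orey and Taylor [15] for Brownian motion. They were studied by Deheuvels and Mason [4] for empirical increments and by Jaffard [11] for Lévy processes. The closest general theory is that of Khoshnevisan et al. [14]. Suppose that dyadic intervals of length $\delta$ are selected with probability about $\delta^\kappa$, under a weak correlation condition. They show that the set $L$ of points selected infinitely often meets an analytic set $F$ if $\dim_{\rm P}F>\kappa$ and misses it if $\dim_{\rm P}F<\kappa$. In the first case,

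$$\dim_{\rm H}F-\kappa\le\dim_{\rm H}(F\cap L)\le\dim_{\rm P}F-\kappa. \tag{1.3}$$

Here $\dim_{\rm H}$ and $\dim_{\rm P}$ are the Hausdorff and packing dimensions. Järvenpää et al. [12] give analogous results for random covering sets, and Durand [7] finds the Hausdorff measures of the whole covering set of independent uniform arcs. For pairwise nonpositively correlated selections, Theorem 2.3 replaces (1.3) by an exact criterion, with arbitrary selection probabilities. To our knowledge this criterion is new even for independent selections.

Section 2 states the assumptions and results, Section 3 contains the lemmas, and Section 4 completes the proofs.

The letters $c,C$ stand for positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. The set of continuity points of $g$ is $c(g)$. A dyadic interval of level $l\ge0$ is a set $[k2^{-l},(k+1)2^{-l})\subset[0,1)$, and $\mathcal Q_l$ is the family of these intervals. We put $\dim_{\rm H}\emptyset=0$. Recall that Borel sets are analytic.

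## 2. Assumptions and main results

We use the following assumptions.

(A1) $\phi$ has compact support, is Lipschitz on each interval $[k,k+1)$, $k\in\mathbb Z$, and satisfies $\sum_k\phi(u-k)=1$ for all $u$.

(A2) The integers $m_n\ge0$ are nondecreasing, and $2^{m_n}\asymp n^\alpha$ for some $0<\alpha<1$.

(A3) There are $c_0,C_0>0$ such that $|x_{ni}-x_{nj}|\ge c_0/n$ for $i\ne j$, and every subinterval of $[0,1]$ of length $C_0/n$ contains some $x_{ni}$.

(A4) Each row $\vartheta_{n1},\dots,\vartheta_{nn}$ is NOD with zero means. There is a random variable $X$ such that $\mathrm P(|\vartheta_{ni}|>y)\le C\,\mathrm P(|X|>y)$ for all $n,i$ and $y\ge0$.

Fix a rate exponent $0\le\rho<(1-\alpha)/2$. Plain consistency corresponds to $\rho=0$. Put

$$\beta=1-\alpha-\rho,\qquad \theta=\frac{\alpha}{\beta},\qquad q=\frac{1-\alpha}{\beta}\in[1,2),\qquad q^*=\frac{2-\alpha}{\beta}.$$

Let $S_n(x)=\widehat g_n(x)-\mathrm E\widehat g_n(x)=\sum_iw_{ni}(x)\vartheta_{ni}$. The exceptional sets are

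$$D_\rho=\{x\in[0,1):\limsup_n n^\rho|S_n(x)|>0\},\qquad D_\rho^\infty=\{x\in[0,1):\limsup_n n^\rho|S_n(x)|=\infty\}.$$

By Lemma 3.2(iv), $S_n(x)$ may be replaced here by $\widehat g_n(x)-g(x)$ at $x\in(0,1)$ in two cases: when $\rho=0$ and $x\in c(g)$, and when $g$ is Lipschitz of order $\gamma\in(\rho/\alpha,1]$.

**Definition 2.1.** A *gauge* is a nondecreasing function $h:(0,1]\to(0,\infty)$. For $0<\delta\le1$, let $\mathcal H^h_\delta(G)$ be the infimum of $\sum_kh(|J_k|)$ over finite or countable covers of $G$ by intervals with $0<|J_k|\le\delta$. Let $\mathcal H^h=\lim_{\delta\to0}\mathcal H^h_\delta$. We write $\mathcal H^s$ when $h(\delta)=\delta^s$.

The gauge $h\equiv1$ is allowed. Then $\mathcal H^h_\delta$ is the covering number, and $\mathcal H^h(G)=0$ means that $G$ is empty.

**Definition 2.2.** For $G\subset[0,1)$, $p>0$ and $y\ge1$, put $\Psi_{G,p}(y)=y^p\,\mathcal H^h_{y^{-\theta}}(G)$. A set is *$(p,h)$-thin* if it is a countable union of sets $G$ satisfying

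$$\mathrm E\,\Psi_{G,p}(1+|X|)<\infty. \tag{2.1}$$

Below, $F\subset[0,1)$ is nonrandom and $h$ is any gauge.

**Theorem 2.1.** *Assume* (A1)–(A4) *and sequential sampling.*

(i) *If $F$ is $(q,h)$-thin, then $\mathcal H^h(F\cap D_\rho)=0$ a.s.*

(ii) *Suppose that every $\vartheta_i$ has the law of $X$. If $F$ is analytic and not $(q,h)$-thin, then $\mathcal H^h(F\cap D^\infty_\rho)>0$ a.s. If moreover $\mathrm E|X|^q<\infty$, this measure is a.s. infinite.*

Thus, for identically distributed errors, the answer is the same for every NOD sequence as for the independent one. In particular, for analytic $F$,

$$\dim_{\rm H}(F\cap D_\rho)=\inf\{s\ge0:\ F\text{ is }(q,\delta^s)\text{-thin}\}\quad\text{a.s.} \tag{2.2}$$

The next theorem assumes nothing about the dependence between rows in its first part.

**Theorem 2.2.** *Assume* (A1)–(A4).

(i) *If $F$ is $(q^*,h)$-thin, then $\mathcal H^h(F\cap D_\rho)=0$ a.s. If a nonempty set $G$ satisfies* (2.1) *with $p=q^*$ and $h\equiv1$, then $\sup_{x\in G}n^\rho|S_n(x)|\to0$ completely.*

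(ii) *Suppose that all the $\vartheta_{ni}$ are independent copies of $X$ and that $\mathrm E|X|^q<\infty$, which is automatic for $\rho=0$. If $F$ is analytic and not $(q^*,h)$-thin, then $\mathcal H^h(F\cap D_\rho^\infty)>0$ a.s.*

Both theorems rest on the following principle.

**Theorem 2.3.** *Let $Q_1,Q_2,\dots$ be nonrandom dyadic intervals and $A_1,A_2,\dots$ events. Let $L$ be the set of $x$ such that, for infinitely many $i$, $x\in Q_i$ and $A_i$ occurs. If $F$ is a countable union of sets $G$ with*

$$\sum_i\mathrm P(A_i)\,\mathcal H^h_1(G\cap Q_i)<\infty, \tag{2.3}$$

*then $\mathcal H^h(F\cap L)=0$ a.s. If $F$ is analytic and is not such a union, and $\mathrm P(A_i\cap A_j)\le\mathrm P(A_i)\mathrm P(A_j)$ for $i\ne j$, then $\mathcal H^h(F\cap L)>0$ a.s.*

We now evaluate the criterion in several cases. Recall that $\tau=\sup\{t:\mathrm E|X|^t<\infty\}$.

**Corollary 2.1.** *Assume* (A1)–(A4), *sequential sampling, and that every $\vartheta_i$ has the law of $X$.*

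(a) *Let $J\subset[0,1)$ be an interval of positive length and $0\le s\le1$. Then $\mathcal H^s(J\cap D_\rho)$ is a.s. zero or a.s. positive according as $\mathrm E|X|^{(1-\alpha s)/\beta}$ is finite or infinite. Hence*

$$\dim_{\rm H}(J\cap D_\rho)=\min\{1,(1-\beta\tau)^+/\alpha\}\quad a.s.$$

(b) *Let $\varrho(x)=\sup\{\rho':n^{\rho'}S_n(x)\to0\}$. If $\tau<\infty$, $\mathrm E|X|^\tau=\infty$, $\rho>0$ and $s=(1-\beta\tau)/\alpha\in[0,1]$, then $\dim_{\rm H}\{x:\varrho(x)=\rho\}=s$ a.s.*

(c) *Let $F$ be nonempty and analytic. If $\mathrm E|X|^t<\infty$ for some $t>q+\theta\dim_{\rm P}F$, then $F\cap D_\rho=\emptyset$ a.s. If $\mathrm P(|X|>y)\ge cy^{-t}$ for all large $y$ and some $t<q+\theta\dim_{\rm P}F$, then $F\cap D_\rho^\infty\ne\emptyset$ a.s.*

(d) *Suppose that $c(g)$ is dense in some interval. The statement "$\widehat g_n(x)\to g(x)$ for all $x\in c(g)\cap(0,1)$" is a.s. true if $\mathrm E|X|^{1/(1-\alpha)}<\infty$, and a.s. false otherwise.*

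(e) *Let $T\subset\mathbb N$ have infinite complement, let $d(l)=\#(T\cap[1,l])$, and let $F_T$ consist of the points whose binary digits vanish outside $T$. If $\mathrm P(|X|>y)\asymp y^{-t}$ for large $y$, with $\kappa=(t-q)/\theta>0$, then*

$$\dim_{\rm H}(F_T\cap D_\rho)=\Big(\limsup_{m\to\infty}\ \inf_{l\ge m}\frac{d(l)-\kappa m}{l}\Big)^+\quad a.s.$$

**Corollary 2.2.** *For the independent arrays of Theorem 2.2(ii), Corollary 2.1(a) holds with $2-\alpha s$ and $2-\beta\tau$ in place of $1-\alpha s$ and $1-\beta\tau$.*

*Remark 2.1.* (A1) covers the Haar function and the compactly supported Lipschitz scaling functions used in [5]. The sequence $\frac12,\frac14,\frac34,\frac18,\frac38,\dots$ satisfies (A3), and so does the array $x_{ni}=i/n$. The separation in (A3) and the two-sided bound in (A2) are not assumed in [5]. That paper also numbers the errors by the rank of their design point, so an error changes position as $n$ grows. This numbering is an array in the sense of Theorem 2.2(i), but it is not sequential sampling.

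*Remark 2.2.* The range of $\rho$ cannot be enlarged. For independent random signs every set is thin. However, at $\rho=(1-\alpha)/2$ and $x\in(0,1)$, the variable $n^\rho S_n(x)$ has variance bounded below and bounded fourth moment, so it does not tend to zero in probability.

## 3. Some lemmas

**Lemma 3.1** (Taylor et al. [17], Asadian et al. [2]). *Let $\xi_1,\dots,\xi_n$ be NOD. If $f_1,\dots,f_n$ are all nondecreasing or all nonincreasing, then the $f_i(\xi_i)$ are NOD. If the $\xi_i$ are centered and $r\ge2$, then*

$$\mathrm E\Big|\sum_i\xi_i\Big|^r\le C_r\Big\{\sum_i\mathrm E|\xi_i|^r+\Big(\sum_i\mathrm E\xi_i^2\Big)^{r/2}\Big\}.$$

**Lemma 3.2.** *Under* (A1)–(A3) *there are integers $L_0,r_0\ge1$ with the following properties.*

(i) *$|E_m|\le C2^m$, and $E_m(x,u)=0$ for $|x-u|>L_02^{-m}$. If $x,x'$ lie in the same interval of $\mathcal Q_m$, then $|E_m(x,u)-E_m(x',u)|\le C4^m|x-x'|$.*

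(ii) *$E_m(x,u)\ge c2^m$ if $x,u$ lie in the same interval of $\mathcal Q_{m+r_0}$.*

(iii) *$|\Gamma_{ni}|\asymp1/n$, uniformly in $i$.*

(iv) *For $x\in(0,1)$ and large $n$, $|\mathrm E\widehat g_n(x)-g(x)|\le C\sup_{|u-x|\le Cn^{-\alpha}}|g(u)-g(x)|$.*

*Proof.* The sum defining $E_m$ has a bounded number of nonzero terms, which gives (i). By (A1) and the Cauchy–Schwarz inequality, $\sum_k\phi(u-k)^2\ge c$. Hence $E_m(u,u)\ge c2^m$, and (ii) follows from the Lipschitz bound. Part (iii) is immediate from (A3). Finally, (A1) gives $\int\phi=1$, so $\int_{\mathbb R}E_m(x,u)du=1$. Thus $\sum_iw_{ni}(x)=1$ for large $n$, while $\sum_i|w_{ni}(x)|\le C$, and (iv) follows from (i) and (iii). □

The *cost* of a family of dyadic intervals is the sum of $h(|Q|)$ over its members. Let $\mathcal M(G)$ be the infimum of the costs of dyadic covers of $G$, and put

$$\mathcal M_l(G)=\sum_{Q\in\mathcal Q_l}\mathcal M(G\cap Q).$$

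Then $\mathcal M$ is a finite outer measure. Covers may be taken disjoint, by keeping their maximal members. Parts (i) and (ii) of the next lemma are classical; see Carleson [3]. We include the proof because our gauges need not vanish at zero.

**Lemma 3.3.** (i) *$\mathcal H^h_{2^{-l}}\le\mathcal M_l\le3\mathcal H^h_{2^{-l}}$, and $\mathcal H^h_\delta\le\mathcal H^h_{\delta/k}\le k\mathcal H^h_\delta$ for $k\in\mathbb N$. In particular, $\mathcal M$ and $\mathcal H^h$ have the same null sets.*

(ii) *If $G_n\uparrow G$, then $\mathcal M(G_n)\uparrow\mathcal M(G)$.*

(iii) *For a random variable $Z\ge0$ and constants $a>1$, $\lambda>0$,*

$$\mathrm E\Psi_{G,p}(1+Z)<\infty\iff\sum_{j\ge0}\Psi_{G,p}(a^j)\,\mathrm P(Z>\lambda a^j)<\infty.$$

*Proof.* (i) Since $h$ is nondecreasing, only subintervals of $Q$ are needed to compute $\mathcal M(G\cap Q)$. Within $[0,1)$, any interval is covered by three dyadic intervals of no greater length. Any interval can also be cut into $k$ equal parts.

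(ii) Take disjoint covers $\mathcal C_n$ of $G_n$ of cost at most $\mathcal M(G_n)+\varepsilon2^{-n}$. Let $\mathcal C_n^*$ consist of the maximal members of $\mathcal C_1\cup\dots\cup\mathcal C_n$. List $\mathcal C_{n-1}^*$ and $\mathcal C_n$ together, and remove one copy of each member of $\mathcal C_n^*$. Each point of $G_{n-1}$ was covered twice, so the remaining intervals cover $G_{n-1}$. Hence

$$\operatorname{cost}\mathcal C_n^*\le\operatorname{cost}\mathcal C_{n-1}^*+\operatorname{cost}\mathcal C_n-\mathcal M(G_{n-1}).$$

By induction, $\operatorname{cost}\mathcal C_n^*\le\mathcal M(G_n)+\varepsilon$. The maximal members of $\bigcup_n\mathcal C_n$ cover $G$, and any finitely many of them belong to $\mathcal C_n^*$ for large $n$. So $\mathcal M(G)\le\lim_n\mathcal M(G_n)+\varepsilon$.

(iii) Write $\Psi=\Psi_{G,p}$. By (i), $b^p\Psi(y)\le\Psi(by)\le b^p\lceil b^\theta\rceil\Psi(y)$ for $b\ge1$. For $z>\lambda$, the sum $\sum_{j:\lambda a^j<z}\Psi(a^j)$ is therefore comparable to its last term, and so to $\Psi(1+z)$. Now take expectations. □

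Let $\mathcal N$ be a $\sigma$-ideal of subsets of $[0,1)$ containing the $\mathcal M$-null sets. Define

$$\Phi(B)=\inf_{N\in\mathcal N}\mathcal M(B\setminus N).$$

Since $\mathcal N$ is closed under countable unions, the infimum is attained, and one $N$ serves for any countable family of sets $B$. It follows that $\Phi(B)>0$ exactly when $B\notin\mathcal N$, and that Lemma 3.3(ii) also holds for $\Phi$.

Call a random union $U$ of dyadic intervals *$\mathcal N$-full* if $\Phi(B\cap U)=\Phi(B)$ a.s. for each nonrandom $B\subset[0,1)$. The next lemma is the central step of the paper.

**Lemma 3.4.** *Let $Q_i$ be dyadic intervals and $A_i'\subset A_i$ events, with $p_i=\mathrm P(A_i)$. Suppose that*

(a) *$\mathrm P(A_i\cap A_j)\le p_ip_j$ for $i\ne j$;*

(b) *$\mathrm P(A_i')\ge(1-o(1))p_i$ as $i\to\infty$;*

(c) *every set $G$ with $\sum_ip_i\mathcal M(G\cap Q_i)<\infty$ belongs to $\mathcal N$.*

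*Then $U=\bigcup\{Q_i:A_i'\text{ occurs}\}$ is $\mathcal N$-full.*

*Proof.* Fix $B$. After removing a member of $\mathcal N$ from $B$, we may assume that $\Phi(B\cap W)=\mathcal M(B\cap W)$ for every finite union $W$ of dyadic intervals. Passing to increasing limits shows that $\Phi(B\cap U)=\mathcal M(B\cap U)$ and that this quantity is measurable.

For dyadic $R$ put $\mu(R)=\mathcal M(B\cap R)$, and let $\mu_0=\mu([0,1))=\Phi(B)$. We may assume $\mu_0>0$. Fix $\varepsilon,\delta\in(0,1)$. In the sums below we omit the indices with $p_i=0$ and the finitely many with $\mathrm P(A_i')<(1-\delta)p_i$. This does not affect (c).

*Step 1: deterministic weights.* Successively, let $a_i$ be the largest number in $[0,\varepsilon p_i\mu(Q_i)]$ such that

$$\sum_{j\le i,\ Q_j\subset R}a_j\le\mu(R)$$

for each of the finitely many dyadic $R\supset Q_i$. Then $a(R):=\sum_{Q_i\subset R}a_i\le\mu(R)$ for every dyadic $R$. Call $R$ *saturated* if $a(R)=\mu(R)$, and let $V$ be the union of the saturated intervals.

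If $Q_i$ lies in no saturated interval, then $a_i=\varepsilon p_i\mu(Q_i)$. Hence

$$\sum_ip_i\,\mathcal M\big((B\setminus V)\cap Q_i\big)\le\varepsilon^{-1}\sum_ia_i\le\mu_0/\varepsilon.$$

By (c), $B\setminus V\in\mathcal N$. Summing over the maximal saturated intervals $R$, we get

$$\mu_0=\Phi(B)\le\mathcal M(B\cap V)\le\sum_R\mu(R)=\sum_Ra(R)\le\sum_ia_i.$$

Therefore $\sum_ia_i=\mu_0$.

*Step 2: random weights.* Put

$$Z(R)=\sum_{Q_i\subset R}\frac{a_i}{p_i}I(A_i),\qquad Z'=\sum_i\frac{a_i}{p_i}I(A_i').$$

Then $\mathrm EZ'\ge(1-\delta)\mu_0$ and $\mathrm EZ(R)\le\mu(R)$. By (a),

$$\operatorname{Var}Z(R)\le\sum_{Q_i\subset R}\frac{a_i^2}{p_i}\le\varepsilon\sum_{Q_i\subset R}a_i\,\mu(Q_i).$$

For $j\ge0$ let $t_j=\mu_0(1+\delta)^{-j}$, and let $\mathcal R_j$ be the family of maximal dyadic intervals with $\mu(R)\le t_j$. Define

$$\Delta=\sum_{j\ge0}\sum_{R\in\mathcal R_j}\big(Z(R)-(1+\delta)t_j\big)^+.$$

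Since $(y-b)^+\le y^2/(4b)$ for $b>0$, each term has mean at most $\operatorname{Var}Z(R)/(4\delta t_j)$. An interval $Q_i$ lies in at most one member of $\mathcal R_j$, and only if $\mu(Q_i)\le t_j$. Thus

$$\mathrm E\Delta\le\frac{\varepsilon}{4\delta}\sum_{i:\,a_i>0}a_i\,\mu(Q_i)\sum_{j:\,t_j\ge\mu(Q_i)}\frac1{t_j}\le\frac{\varepsilon\mu_0}{\delta^2}. \tag{3.1}$$

We claim that every disjoint dyadic family $\mathcal V$ satisfies

$$\sum_{R\in\mathcal V}Z(R)\le(1+\delta)^2\sum_{R\in\mathcal V}\mu(R)+\Delta. \tag{3.2}$$

Intervals with $\mu(R)=0$ have $Z(R)=0$. Assign any other $R\in\mathcal V$ to the pair $(j,R^*)$ for which $t_{j+1}<\mu(R)\le t_j$ and $R\subset R^*\in\mathcal R_j$. The intervals assigned to one pair contribute at most $Z(R^*)$ in total. For any one of them, say $R$,

$$Z(R^*)\le(1+\delta)^2\mu(R)+\big(Z(R^*)-(1+\delta)t_j\big)^+.$$

Summing over the pairs that occur proves (3.2).

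*Step 3: covers.* Let $\mathcal C$ be a disjoint dyadic cover of $B\cap U$. Let $\mathcal V$ consist of the maximal members of $\mathcal C\cup\{Q_i:A_i'\text{ occurs}\}$. For each $R\in\mathcal V$, the members of $\mathcal C$ contained in $R$ cover $B\cap R$. This is clear if $R\in\mathcal C$. Otherwise it holds because $R\subset U$ and no member of $\mathcal C$ contains $R$.

Hence $\sum_{\mathcal V}\mu(R)\le\operatorname{cost}\mathcal C$. Also $Z'\le\sum_{\mathcal V}Z(R)$. By (3.2),

$$Z'\le(1+\delta)^2\mathcal M(B\cap U)+\Delta.$$

Take expectations, use (3.1), and let first $\varepsilon\to0$ and then $\delta\to0$. This gives $\mathrm E\mathcal M(B\cap U)\ge\mu_0$. Since $\mathcal M(B\cap U)\le\mu_0$ always, equality holds a.s. □

The proof of the next lemma adapts Choquet's capacitability argument. The idea that sets of full content can be intersected is that of Falconer's large intersection classes [8].

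**Lemma 3.5.** *If $U_1,U_2,\dots$ are $\mathcal N$-full and $F$ is analytic, then $\mathcal M(F\cap\bigcap_kU_k)\ge\Phi(F)$ a.s.*

*Proof.* Assume $\Phi(F)>0$. Identify $[0,1)$ with the sequences in the compact space $\{0,1\}^{\mathbb N}$ that are not eventually $1$. Dyadic intervals correspond to cylinders, which are open and closed, and $\mathcal M$ extends by using covers by cylinders.

The set $F$ is analytic in this space, so $F=\psi(\mathbb N^{\mathbb N})$ with $\psi$ continuous. Put

$$F_{n_1\dots n_k}=\psi\{\sigma:\sigma_i\le n_i\text{ for }i\le k\}.$$

Then $F_{n_1\dots n_kn}\uparrow F_{n_1\dots n_k}$ as $n\to\infty$. For any sequence $(n_k)$ we also have $\bigcap_k\overline{F_{n_1\dots n_k}}\subset F$. Indeed, a point of this intersection is a limit of points $\psi(\sigma^{(k)})$ with $\sigma_i^{(k)}\le n_i$ for $i\le k$, and $(\sigma^{(k)})$ has a convergent subsequence.

Almost surely, $\Phi(B\cap U_k)=\Phi(B)$ for all $k$ and all the countably many sets $B=F_{n_1\dots n_l}\cap W$, where $l\ge0$ and $W$ is a finite union of cylinders. Fix such an outcome and $0<b<\Phi(F)$. Let $W_0$ be the whole space. By continuity of $\Phi$ along increasing sequences, we can successively choose $n_k$ and a finite union of cylinders $W_k\subset W_{k-1}$ such that

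$$W_k\cap[0,1)\subset U_k,\qquad\Phi(F_{n_1\dots n_k}\cap W_k)>b.$$

The compact sets $K_k=\overline{F_{n_1\dots n_k}}\cap W_k$ decrease, and $\mathcal M(K_k)>b$. Any cover of $\bigcap_kK_k$ by cylinders covers some $K_k$, so $\mathcal M(\bigcap_kK_k)\ge b$. Finally, $\bigcap_kK_k\subset F\cap\bigcap_kU_k$. □

For the last lemma, put $I_m=\{n:m_n=m\}$, $y_m=2^{m/\theta}$ and $K=2^{2+1/\alpha}$. Define

$$\pi_0=1,\qquad\pi_l=y_l^q\,\mathrm P(|X|>y_{l-1})\quad(l\ge1),\qquad\bar\pi_m=\sum_{l=0}^{m+1}K^{l-m}\pi_l.$$

For $n\in I_m$ we have $y_m\asymp n^\beta$, $y_m^q\asymp n2^{-m}$ and $n^\rho\asymp y_m^{q-1}$. If $\mathrm E|X|^q<\infty$, then $\pi_l\to0$ and $\bar\pi_m\to0$. The proof truncates at many levels in order to avoid a logarithmic loss, in the spirit of Rio [16].

**Lemma 3.6.** *Assume* (A1)–(A4) *and $\mathrm E|X|^q<\infty$, and let $\varepsilon>0$. For all large $m$, all $Q\in\mathcal Q_m$ and all $n\in I_m$,*

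$$\mathrm P\Big(\sup_{x\in Q}n^\rho|S_n(x)|>\varepsilon\Big)\le C_\varepsilon\bar\pi_m. \tag{3.3}$$

*The same bound holds if any one term is deleted from $S_n$. Under sequential sampling,*

$$\mathrm P\Big(\max_{n\in I_m}\sup_{x\in Q}n^\rho|S_n(x)|>\varepsilon\Big)\le C_\varepsilon\bar\pi_m. \tag{3.4}$$

*Proof.* We prove (3.4), assuming $I_m\neq\emptyset$ and $\varepsilon\le1$. The same argument proves the other claims, with $I_m$ replaced by $\{n\}$ and, if required, one weight set to zero.

*Step 1: brackets.* Let $J$ be the set of $i\le\max I_m$ with $\operatorname{dist}(x_i,Q)\le(L_0+1)2^{-m}$. By (A3), $\#J\le Cy_m^q$. For large $m$, only indices in $J$ have nonzero weights on $Q$. Consider the vectors

$$v(n,x)=\big(y_m^qw_{ni}(x)\big)_{i\in J},\qquad n\in I_m,\ x\in Q,$$

where $w_{ni}=0$ for $i>n$. By Lemma 3.2, their coordinates are bounded by $C$ and are $C2^m$-Lipschitz in $x$.

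If $n-1,n\in I_m$, the step from $n-1$ to $n$ only transfers $\Gamma_{nn}$ from the neighbours of $x_n$ to $x_n$. So $v$ is unchanged unless $n\in J$. In that case at most three coordinates change, and their indices do not depend on $x$.

Given $0<\delta\le1$, cut $Q$ into $\lceil1/\delta\rceil$ equal parts. Cut $I_m$ into blocks by starting a new block at every $(\lfloor\delta y_m^q\rfloor+1)$-th element of $J\cap I_m$. This gives at most $C\delta^{-2}$ products of a block and a part. On each product there are nonrandom vectors $v',e$ such that

$$|v_i(n,x)-v_i'|\le e_i,\qquad|v_i'|+e_i\le C,\qquad\sum_ie_i\le C\delta y_m^q. \tag{3.5}$$

Indeed, take for $v'$ any value of $v$ on the product. Take $e_i=C$ for the at most $3\delta y_m^q$ coordinates that can change within the block, and $e_i=C\delta$ for the others.

*Step 2: layers.* Since $\mathrm E\vartheta_i=0$, it suffices to bound $y_m^{-1}\sup_v|\sum_iv_i(\eta_i-\mathrm E\eta_i)|$ for $\eta_i=\vartheta_i^+$ and for $\eta_i=\vartheta_i^-$. Write

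$$\eta_i=\sum_{l=0}^m\eta_{il}+(\eta_i-y_m)^+,\qquad\eta_{i0}=\eta_i\wedge1,\qquad\eta_{il}=\eta_i\wedge y_l-\eta_i\wedge y_{l-1}.$$

All the remainders $(\eta_i-y_m)^+$, $i\in J$, vanish outside an event of probability at most $C\pi_{m+1}$. The sum of their means is at most

$$Cy_m\,\mathrm E|X|^qI(|X|>y_m)=o(y_m).$$

Fix $l\le m$, and put $\lambda=y_m/y_l$ and $\sigma=(2-q)/4>0$. The variables $\eta_{il}$, $i\in J$, are NOD, and $\mathrm E\eta_{il}^k\le Cy_l^{k-q}\pi_l$ for $k\ge1$. Let $|a_i|\le C$. Apply Lemma 3.1 separately to the positive and the negative $a_i$, and use $\sup_l\pi_l<\infty$. We obtain

$$\mathrm E\Big|\sum_ia_i(\eta_{il}-\mathrm E\eta_{il})\Big|^r\le C_ry_l^r\big\{\lambda^q\pi_l+(\lambda^q\pi_l)^{r/2}\big\}\le C_r\pi_l\,y_m^r\lambda^{-2\sigma r}. \tag{3.6}$$

Use (3.5) with $\delta=\varepsilon\lambda^{-2}$. Since $\eta_{il}\ge0$,

$$\Big|\sum_iv_i(\eta_{il}-\mathrm E\eta_{il})\Big|\le\Big|\sum_iv_i'(\eta_{il}-\mathrm E\eta_{il})\Big|+\Big|\sum_ie_i(\eta_{il}-\mathrm E\eta_{il})\Big|+2\sum_ie_i\mathrm E\eta_{il}.$$

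The last term is at most $C\delta y_m\lambda^{q-1}\le C\varepsilon y_m\lambda^{-\sigma}$. By (3.6) and Markov's inequality, each of the first two terms is at most $\varepsilon y_m\lambda^{-\sigma}$ on all products, outside an event of probability at most $C_{\varepsilon,r}\pi_l\lambda^{4-\sigma r}$. Since $\lambda=2^{(m-l)/\theta}$, a fixed large $r$ makes this at most $C_\varepsilon\pi_lK^{l-m}$.

Now sum over $l\le m$, noting that $\sum_{l\le m}(y_l/y_m)^\sigma\le C$. Outside an event of probability at most $C_\varepsilon\bar\pi_m$, the supremum in (3.4) is at most $C\varepsilon$, where $C$ does not depend on $\varepsilon$. Rescaling $\varepsilon$ finishes the proof. □

## 4. Proofs of the main results

*Proof of Theorem 2.3.* By Lemma 3.3(i), $\mathcal H_1^h$ may be replaced by $\mathcal M$ in (2.3). If $G$ satisfies (2.3), then $\sum_iI(A_i)\mathcal M(G\cap Q_i)<\infty$ a.s. Every tail of this series bounds $\mathcal M(G\cap L)$, which is therefore zero. This proves the first claim.

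For the second, let $\mathcal N$ be the $\sigma$-ideal of countable unions of sets satisfying (2.3). By Lemma 3.4, each $U_k=\bigcup\{Q_i:i\ge k,\ A_i\text{ occurs}\}$ is $\mathcal N$-full. Since $L=\bigcap_kU_k$, Lemma 3.5 gives $\mathcal M(F\cap L)\ge\Phi(F)>0$ a.s. □

*Proof of Theorem 2.1.* (i) Let $G$ satisfy (2.1) with $p=q$. We may assume $\mathcal M(G)>0$, and then (2.1) implies $\mathrm E|X|^q<\infty$. By Lemma 3.3(i), $\mathcal M_m(G)\le C2^{m-l}\mathcal M_l(G)$ for $m\ge l-1$. Together with Lemma 3.3(iii), this gives

$$\sum_m\bar\pi_m\mathcal M_m(G)\le C\sum_l\pi_l\mathcal M_l(G)\le C+C\sum_{l\ge1}\Psi_{G,q}(y_l)\mathrm P(|X|>y_{l-1})<\infty. \tag{4.1}$$

Attach to each dyadic interval $Q$ the event in (3.4). By (4.1), these events satisfy (2.3). The first part of Theorem 2.3 shows that $\{x\in G:\limsup_nn^\rho|S_n(x)|>\varepsilon\}$ is a.s. $\mathcal H^h$-null. Take the union over $\varepsilon=1/k$ and over the countably many sets $G$.

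(ii) Let $\mathcal N^\pm$ be the $\sigma$-ideal of countable unions of sets $G$ with $\mathrm E\Psi_{G,q}(1+X^\pm)<\infty$. If $F$ belonged to both, a common refinement of the two decompositions would show that $F$ is thin. After changing the sign of all errors if necessary, we may assume $F\notin\mathcal N:=\mathcal N^+$.

Under NOD, a large error may be cancelled in $S_n$ by a large error of the opposite sign. We therefore look at the increment $S_n-S_{n-1}$ at the moment the error arrives.

Fix an integer $b\ge\max\{2,2C_0/c_0\}$. Put $l_j=m_{b^{j+1}}+r_0$ and $z_j=b^{j\beta}$. Then

$$2^{-l_j}\asymp z_j^{-\theta},\qquad b^j2^{-l_j}\asymp z_j^q.$$

For $b^j<n\le b^{j+1}$, call $n$ *good* if $m_n=m_{n-1}$ and $\Gamma_{nn}$ is contained in an interval $Q_n\in\mathcal Q_{l_j}$.

Let $Q\in\mathcal Q_{l_j}$. By (A3), the middle half of $Q$ contains at least $b^{j+1}|Q|/(2C_0)-1$ of the first $b^{j+1}$ design points. It contains at most $b^j|Q|/(2c_0)+1$ of the first $b^j$. The level $m_n$ changes a bounded number of times in $(b^j,b^{j+1}]$. In view of Lemma 3.2(iii), for all large $j$,

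$$\#\{\text{good }n\in(b^j,b^{j+1}]:Q_n=Q\}\ge cz_j^q\qquad\text{for every }Q\in\mathcal Q_{l_j}. \tag{4.2}$$

Fix $k\in\mathbb N$. For good $n\in(b^j,b^{j+1}]$, let $\partial n$ be the set of indices of the at most two neighbours of $x_n$ among $x_1,\dots,x_{n-1}$. Define

$$A_n=\{\vartheta_n>2kz_j\},\qquad A_n'=A_n\cap\{\vartheta_i\le kz_j\text{ for }i\in\partial n\}.$$

We check the conditions of Lemma 3.4. Condition (a) follows from NOD. So does (b), because

$$\mathrm P(A_n\setminus A_n')\le2\,\mathrm P(X>kz_j)\,\mathrm P(A_n).$$

By (4.2) and Lemma 3.3(i), for some $j_0$,

$$\sum_{n\text{ good}}\mathrm P(A_n)\mathcal M(G\cap Q_n)\ge c\sum_{j\ge j_0}\Psi_{G,q}(z_j)\,\mathrm P(X>2kz_j),$$

so (c) follows from Lemma 3.3(iii). Therefore $U_k=\bigcup\{Q_n:n\text{ good},\ A_n'\text{ occurs}\}$ is $\mathcal N$-full.

Suppose that $A_n'$ occurs and $x\in Q_n$. By Lemma 3.2(ii) and (iii),

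$$S_n(x)-S_{n-1}(x)=\sum_{i\in\partial n}(\vartheta_n-\vartheta_i)\int_{\Gamma_{nn}\cap\Gamma_{n-1,i}}E_{m_n}(x,u)\,du\ \ge\ ckz_j\frac{2^{m_n}}{n}\ \ge\ ckn^{-\rho},$$

where $c$ does not depend on $k$. Hence $\sup_nn^\rho|S_n(x)|\ge ck$ on $U_k$, and $\bigcap_kU_k\subset D_\rho^\infty$. Lemma 3.5 gives

$$\mathcal M(F\cap D_\rho^\infty)\ge\Phi(F)>0\quad\text{a.s.}$$

Finally, suppose $\mathrm E|X|^q<\infty$. Choose $N\in\mathcal N$ with $\Phi(F\cap Q)=\mathcal M((F\setminus N)\cap Q)$ for all dyadic $Q$. Applying Lemma 3.5 to each $F\cap Q$, we get a.s.

$$3\,\mathcal H^h(F\cap D_\rho^\infty)\ge\sup_l\mathcal M_l(F\cap D_\rho^\infty)\ge\sup_l\mathcal M_l(F\setminus N).$$

If the last supremum were finite, then $\Psi_{F\setminus N,q}(y)\le Cy^q$, and hence $F\in\mathcal N$. This contradiction shows that the measure is infinite. □

*Proof of Theorem 2.2.* (i) Let $G$ satisfy (2.1) with $p=q^*$. Again we may assume $\mathcal M(G)>0$, so that $\mathrm E|X|^q<\infty$. We have $\#I_m\le C2^{m/\alpha}$ and $2^{l/\alpha}y_l^q=y_l^{q^*}$. By the choice of $K$, the computation in (4.1) gives

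$$\sum_n\bar\pi_{m_n}\mathcal M_{m_n}(G)\le C\sum_l2^{l/\alpha}\pi_l\mathcal M_l(G)\le C+C\sum_{l\ge1}\Psi_{G,q^*}(y_l)\mathrm P(|X|>y_{l-1})<\infty. \tag{4.3}$$

The first claim follows by applying the first part of Theorem 2.3 to the events in (3.3), indexed by the pairs $(n,Q)$ with $Q\in\mathcal Q_{m_n}$. If $h\equiv1$, then $\mathcal M_m(G)$ is the number of intervals of $\mathcal Q_m$ that meet $G$. In that case (3.3), (4.3) and a union bound give

$$\sum_n\mathrm P\Big(\sup_{x\in G}n^\rho|S_n(x)|>\varepsilon\Big)<\infty.$$

(ii) Let $\mathcal N$ be the $\sigma$-ideal of $(q^*,h)$-thin sets. Call $(n,i)$ good if $\Gamma_{ni}$ is contained in some $Q_{ni}\in\mathcal Q_{m_n+r_0}$, and order the good pairs lexicographically. For large $n$, each interval of $\mathcal Q_{m_n+r_0}$ equals $Q_{ni}$ for at least $cn^{1-\alpha}$ values of $i$. For $k\in\mathbb N$ put

$$A_{ni}=\{|\vartheta_{ni}|>kn^\beta\},\qquad A_{ni}'=A_{ni}\cap\Big\{\sup_{x\in Q_{ni}}n^\rho\Big|\sum_{j\ne i}w_{nj}(x)\vartheta_{nj}\Big|\le1\Big\}.$$

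Independence gives condition (a) of Lemma 3.4. Independence and Lemma 3.6 give (b), since $\bar\pi_m\to0$. Grouping the indices $2^j\le n<2^{j+1}$, we obtain

$$\sum_{(n,i)\text{ good}}\mathrm P(A_{ni})\mathcal M(G\cap Q_{ni})\ge c\sum_{j\ge j_0}\Psi_{G,q^*}(2^{j\beta})\,\mathrm P\big(|X|>k2^{(j+1)\beta}\big),$$

which gives (c) by Lemma 3.3(iii). So the union $U_k$ of the intervals $Q_{ni}$ for which $A_{ni}'$ occurs is $\mathcal N$-full.

On $Q_{ni}$ we have $w_{ni}\ge cn^{\alpha-1}$. Therefore $\sup_nn^\rho|S_n(x)|\ge ck-1$ on $U_k$, and $\bigcap_kU_k\subset D_\rho^\infty$. Lemma 3.5 completes the proof. □

*Proof of Corollaries 2.1 and 2.2.* (a) For $0\le s\le1$ and $G$ of outer Lebesgue measure $|G|$,

$$|G|\,\delta^{s-1}\le\mathcal H^s_\delta(G)\le2\delta^{s-1}.$$

Every countable decomposition of $J$ has a piece with $|G|>0$. So $J$ is $(p,\delta^s)$-thin exactly when $\mathrm E|X|^{p+\theta(1-s)}<\infty$. This exponent equals $(1-\alpha s)/\beta$ for $p=q$, and $(2-\alpha s)/\beta$ for $p=q^*$. Theorems 2.1 and 2.2 now give (a) and Corollary 2.2.

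(b) The sets $D_\rho$ increase with $\rho$. For $\rho<\rho''<(1-\alpha)/2$,

$$D_\rho\setminus\bigcup_{0\le\rho'<\rho}D_{\rho'}\subset\{x\in[0,1):\varrho(x)=\rho\}\subset D_{\rho''}.$$

By (a), almost surely $\mathcal H^s(D_\rho)>0$ and $\mathcal H^s(D_{\rho'})=0$ for all $\rho'<\rho$. This gives the lower bound. The upper bound follows from (a) on letting $\rho''\downarrow\rho$.

(c) Take $h\equiv1$. The packing dimension of $F$ is the infimum, over countable decompositions of $F$, of the supremum of the upper box dimensions of the pieces [9, Chapter 3]. In the first case there is thus a decomposition with $\Psi_{G,q}(y)=O(y^t)$ for every piece, and $F$ is thin. In the second case every decomposition has a piece with $\limsup_{y\to\infty}y^{-t}\Psi_{G,q}(y)=\infty$. Since $\mathrm E\Psi_{G,q}(1+|X|)\ge\Psi_{G,q}(y)\mathrm P(|X|>y)$, that piece violates (2.1).

(d) Take $\rho=0$, $h\equiv1$ and $F=c(g)\cap(0,1)$. This is a $G_\delta$ set that is dense in an interval. By Baire's theorem, every countable decomposition of $F$ has a piece that is dense in some interval, and so has covering numbers of order $1/\delta$. Hence $F$ is thin exactly when $\mathrm E|X|^{1+\theta}<\infty$, and $1+\theta=1/(1-\alpha)$. Apply Theorem 2.1 and Lemma 3.2(iv).

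(e) Let $\nu$ be the probability measure on $F_T$ under which the digits in $T$ are independent and fair. It gives mass $2^{-d(l)}$ to each interval of $\mathcal Q_l$ that meets $F_T$. Take $h(\delta)=\delta^s$ and put $e_m=\inf_{l\ge m}2^{d(l)-sl}$.

Covering by intervals of a single level gives $\mathcal M_m(F_T)\le e_m$. Every dyadic $Q$ of level at least $m$ satisfies $|Q|^s\ge e_m\nu(Q)$, so $\mathcal M_m(G)\ge e_m\nu^*(G)$, where $\nu^*$ is the outer measure. Some piece of any countable decomposition of $F_T$ has $\nu^*(G)>0$. By Lemma 3.3(iii), $F_T$ is therefore $(q,\delta^s)$-thin exactly when

$$\sum_m\inf_{l\ge m}2^{d(l)-sl-\kappa m}<\infty.$$

If $s$ exceeds the upper limit in (e), the terms decay geometrically. If $s$ is smaller than it, infinitely many terms are at least $1$. The formula now follows from (2.2). □
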